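\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\qedsymbol}{\hspace{\fill}\rule{1.5ex}{1.5ex}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\qedsymbol\smallskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mS}{\boldsymbol{\Sigma}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
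\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Adaptive Graph Signal Processing Beyond the Mean Square:\\ Error Moments and Optimal Stability Limits of LMS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the error moments of every order $q\geq2$ of the least mean squares (LMS) algorithm for bandlimited graph signals under probabilistic node sampling. No small step-size assumption is made. We prove that the $q$-th moment is stable for all step-sizes $\mu<2/(\lambda+(q-1)\ell)$, where $\lambda$ is the largest eigenvalue of the expected sampling operator and $\ell$ is the largest leverage of a sampled node. This follows from a finer explicit limit, which is optimal in the worst case up to an absolute constant for all parameters. Below this limit, we bound the convergence rate and, for Gaussian noise, the steady-state $q$-th moment from both sides. The step-size limit and the remainder in the steady-state covariance bounds do not involve the size of the graph, the bandwidth, or the smallest eigenvalue. For uniform sampling with probability at most $1/2$ and even $q\leq\lambda/\ell$, we find the worst-case limit exactly. Finally, we determine the number of moments that are stable on every graph, including its leading constant as $\mu\ell\to0$.
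\end{abstract}

\section{Introduction}

Data collected by sensor, power, or brain networks are naturally indexed by the vertices of a graph, and graph signal processing (GSP) provides spectral tools for them \cite{shuman,sandry}. One of its basic findings is that a bandlimited graph signal can be recovered from a small set of vertices, chosen deterministically \cite{chen,tsitsvero} or at random \cite{puy}. When noisy samples arrive in a stream, recovery can be performed by an LMS algorithm \cite{dilo16,dilo17}.

Our starting point is Theorem~1 of Di Lorenzo, Banelli, Isufi, Barbarossa, and Leus \cite{source}, who sample each node independently with its own probability. Let $\nu$ and $\lambda$ be the extreme eigenvalues of the expected sampling operator on the bandlimited signals. Neglecting higher powers of the step-size $\mu$, they obtain the mean-square stability range $\mu<2\nu/\lambda^2$, the convergence rate $1-2\mu\nu$, and the mean square deviation (MSD) up to an unspecified $O(\mu^2)$ term.

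This algorithm is a mini-batch stochastic gradient method, and the \emph{second} moment of such methods is by now well understood. Exact stability thresholds are given in \cite{defossez,jain,mulayoff,valeyre}, and explicit conditions that do not involve $\nu$ in \cite{jain,ma}. However, linear recursions with random coefficients can have power-law tails \cite{kesten,gurbuz}, so a small MSD says little about rare large errors. Much less is known about higher moments. For even $q$, stability of a given problem can be decided from an expected $q$-fold Kronecker power \cite{maying}, whose size is exponential in $q$. Explicit conditions follow from the bounds on random matrix products of Huang, Niles-Weed, Tropp, and Ward \cite[Theorem 5.1]{huang} and of Durmus \emph{et al.} \cite[Corollary 1]{durmus}, or from the moment contraction estimates used in \cite{lee}. These are the closest earlier results to ours. They cover more general recursions, but they require $\mu\lesssim\nu/((q-1)\delta^2)$, where $\delta$ measures the size of the random update matrix. This range vanishes with $\nu$. Similarly, the Gaussian approximations of the steady state in \cite{pflug,durmus,seo} concern small step-sizes on a fixed problem.

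In this paper we extend all three conclusions of \cite[Theorem 1]{source} to every moment, over a range of step-sizes that cannot be essentially enlarged. There are two contributions.
\begin{enumerate}
\item We give an explicit step-size limit for stability of the $q$-th moment, which depends only on $q$, on $\lambda$, and on the largest leverage $\ell$ of a sampled node. Below it, we prove two-sided bounds on the convergence rate and on the steady-state moments (Theorem~\ref{th:main}).
\item We show that graphs made of disjoint clusters are the least stable ones. This holds up to an absolute constant for all parameters, and exactly for uniform sampling in a range of even orders (Theorem~\ref{th:step}). It also holds to leading order for the number of stable moments (Theorem~\ref{th:order}).
\end{enumerate}
For $q=2$ our step-size condition is of the known type \cite{jain,ma}, and for $\mu<2$ stability of all moments is elementary. The new stability results concern $q>2$ and $\mu>2$. Such step-sizes are the natural ones on a large, sparsely sampled graph, where $\lambda$ and $\ell$ are small.

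The main tool compares functions of the random sampling operator with those of a scalar variable, in the semidefinite order. We prove it by applying the classical Schur test \cite{schur} in the biased Fourier--Walsh basis \cite{odonnell}. It is similar in spirit to Buchholz's operator Khintchine inequality \cite{buchholz} and to the extremal role of the Poisson law in Rosenthal's inequality \cite{ibragimov}. The steady-state analysis extends energy conservation arguments \cite{sayed} to higher moments.

Section II fixes the GSP notation. Section III presents the moment analysis and its use in sampling design. Section IV deals with optimality, Section V evaluates the limits in an example, and Section VI concludes. The proofs are in the appendices.

\section{Background on Graph Signal Processing}

Consider an undirected graph with $N$ nodes, and fix an orthonormal basis of eigenvectors of its Laplacian. For a set $\F$ of frequency indices, let $\mU_\F\in\mathbb{C}^{N\times|\F|}$ contain the corresponding eigenvectors. A signal is $\F$-bandlimited if it lies in the range of $\mU_\F$. We write $\bu_i^H$ for the $i$-th row of $\mU_\F$, so that
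\begin{equation}\label{parseval}
\sum_{i=1}^N\bu_i\bu_i^H=\mI .
\end{equation}
No other property of the basis is used.

The \emph{leverage} $\|\bu_i\|^2\in[0,1]$ is the largest fraction of its energy that a bandlimited signal can place on node $i$. It is the squared local coherence of \cite{puy}, and its average over the nodes is $|\F|/N$.

Throughout, $\preceq$ is the semidefinite order, and functions of Hermitian matrices act on the eigenvalues. We set $t_+=\max\{t,0\}$ and, for a scalar random variable, $\|X\|_r=(\E|X|^r)^{1/r}$. Powers bind before expectations.

\section{Least Mean Squares Estimation with Probabilistic Sampling}

We adopt the model of \cite{source}. At time $n$ one observes
\[
\by[n]=\mD[n](\bx^o+\bv[n]),\qquad \mD[n]=\diag(d_1[n],\ldots,d_N[n]).
\]

\textit{Assumption 1 (Bandlimited signal):} $\bx^o=\mU_\F\bs^o$ for some vector $\bs^o$. \qedsymbol

\textit{Assumption 2 (Independence):} All the variables $d_i[n]$ and $v_i[n]$ are independent, with laws that do not depend on $n$. The variable $d_i[n]$ is Bernoulli with mean $p_i$, and $v_i[n]$ has mean zero and variance $\sigma_i^2$. \qedsymbol

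\medskip
\noindent\textbf{Algorithm 1: LMS on Graphs \cite{source}.} Fix $\widehat{\bs}[0]$ and $\mu>0$. For $n\geq0$, set $\widehat{\bx}[n]=\mU_\F\widehat{\bs}[n]$ and
\[
\widehat{\bs}[n+1]=\widehat{\bs}[n]+\mu\,\mU_\F^H\mD[n]\big(\by[n]-\widehat{\bx}[n]\big).
\]

The error $\widetilde{\bs}[n]=\widehat{\bs}[n]-\bs^o$ has the same norm as $\widehat{\bx}[n]-\bx^o$, and it obeys
\begin{equation}\label{error}
\widetilde{\bs}[n+1]=\mM_n\widetilde{\bs}[n]+\mu\,\mU_\F^H\mD[n]\bv[n],\qquad
\mM_n=\mI-\mu\mA_n,\qquad \mA_n=\sum_i d_i[n]\bu_i\bu_i^H .
\end{equation}
We write $\mA=\sum_id_i\bu_i\bu_i^H$ for a generic copy of $\mA_n$, and define
\[
\mH=\E\mA=\sum_ip_i\bu_i\bu_i^H,\qquad \mG=\sum_ip_i\sigma_i^2\bu_i\bu_i^H,\qquad \nu=\lambda_{\min}(\mH).
\]
The numbers $\lambda,\ell\in(0,1]$ and $\sigma^2>0$ are any upper bounds such that
\begin{equation}\label{class}
\mH\preceq\lambda\mI,\qquad\text{and}\qquad \|\bu_i\|^2\leq\ell,\quad\sigma_i^2\leq\sigma^2\quad\text{whenever }p_i>0 .
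\end{equation}

\textit{Assumption 3 (Reconstruction):} $\nu>0$. \qedsymbol

This is the necessary and sufficient reconstruction condition of \cite{source}. Assumptions 1--3 hold in the whole paper.

\subsection{Stability of the Error Moments}

For $q\geq2$, let $\rho_q(n)=\max_{\|\bw\|=1}\E\|\mM_{n-1}\cdots\mM_0\bw\|^q$. By independence this sequence is submultiplicative. Hence the \emph{convergence rate}
\begin{equation}\label{alpha}
\alpha_q=\lim_{n\to\infty}\rho_q(n)^{1/n}\leq\rho_q(1)\leq\lambda_{\max}\big(\E|\mI-\mu\mA|^q\big)
\end{equation}
is well defined. The last step is Jensen's inequality $\|\mM\bw\|^q\leq\bw^H|\mM|^q\bw$, for Hermitian $\mM$ and unit $\bw$.

We call Algorithm~1 \emph{$q$-stable} if $\alpha_q<1$. In that case, by \eqref{error} and Minkowski's inequality, the initial condition is forgotten geometrically in the $q$-th moment, and $\E\|\widetilde{\bs}[n]\|^q$ is bounded if the noise has a finite $q$-th moment. Stability of order $q$ implies stability of all lower orders, and $q=2$ is mean-square stability.

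The following example is our benchmark. Let $\ell=1/m$ with $m$ an integer. In the \emph{cluster problem}, the graph has $|\F|$ connected components with $m$ nodes each, the columns of $\mU_\F$ are their normalized indicator vectors, and $p_i=\lambda$ for all $i$. Then $\mA$ is diagonal, and
\begin{equation}\label{cluster}
\alpha_q=\E|1-\mu B|^q,\qquad mB\sim\mathrm{Binomial}(m,\lambda).
\end{equation}

For $m=1$, this problem is stable only for $\mu<2$, whereas $2\nu/\lambda^2=2/\lambda$. So the small step-size assumption cannot simply be deleted from \cite[Theorem 1]{source}. Moreover, \eqref{cluster} does not depend on $|\F|$, although $\|\mA\|=1$ with probability tending to one as $|\F|\to\infty$. Thus bounds on $\|\mA\|$, such as the matrix Chernoff inequality \cite{tropp}, cannot certify any $\mu>2$ uniformly in the bandwidth.

\subsection{Performance in the $q$-th Moment}

Let $Y$ be a Poisson variable with mean $\lambda/\ell$. For an integer $q\geq2$, define
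\begin{equation}\label{muq}
\Lambda_q=\min\big\{1,\ \ell\,\|1+Y\|_{2q-3}\big\},\qquad \mu_q=\frac{2}{\Lambda_q}.
\end{equation}
In particular, $\Lambda_2=\min\{1,\lambda+\ell\}$. Define also
\begin{equation}\label{Sigma}
\mS=\mu\int_0^\infty e^{-t\mH}\mG e^{-t\mH}dt,\qquad\text{so that}\qquad
\mH\mS+\mS\mH=\mu\mG,\qquad \Tr\mS=\frac{\mu}{2}\Tr(\mH^{-1}\mG).
\end{equation}
The last expression is the MSD formula of \cite{source}.

By \emph{Gaussian noise} we mean circular complex Gaussian noise, or real Gaussian noise when all quantities are real. The vector $\bg$ is Gaussian of the same type, with mean zero and covariance $\mI$.

\begin{theorem}\label{th:main}
For every integer $q\geq2$,
\begin{equation}\label{simple}
\mu_q\geq\frac{2}{\lambda+(q-1)\ell}.
\end{equation}
Let $0<\mu<\mu_q$ and $\beta=\mu/\mu_q$. Then the following hold for every initial condition.

(a) Algorithm 1 is $q$-stable, and
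\begin{equation}\label{rate}
|1-\mu\nu|^q\leq\alpha_q\leq1-\frac{(1-\beta)\,q\mu\nu}{1+q\mu(\ell+\nu)}.
\end{equation}

(b) The limit $\mathrm{MSD}=\lim_n\E\|\widetilde{\bs}[n]\|^2$ exists, and
\begin{equation}\label{msd}
0\leq\mathrm{MSD}-\frac{\mu}{2}\Tr(\mH^{-1}\mG)\leq\frac{\mu^2\sigma^2|\F|\Lambda_2}{4-2\mu\Lambda_2}.
\end{equation}

(c) If the noise is Gaussian, then for every matrix $\mW$ with $|\F|$ columns,
\begin{equation}\label{sandwich}
\E\|\mW\mS^{1/2}\bg\|^q\leq\lim_{n\to\infty}\E\|\mW\widetilde{\bs}[n]\|^q\leq\E\|\mW\mS_+^{1/2}\bg\|^q,
\end{equation}
where $\mS_+$ is either one of the matrices
\begin{equation}\label{Splus}
\mS+\frac{\mu^2\sigma^2(\lambda+21q\ell)}{1-\beta}\,\mI
\qquad\text{and}\qquad
\frac{\mu\sigma^2}{2(1-\beta)}\,\mI .
\end{equation}
\end{theorem}

\begin{proof}
See Appendices A and B.
\end{proof}

For $q=2$, \eqref{rate} and \eqref{msd} give the rate and the MSD of \cite{source} with explicit remainders. In \eqref{sandwich}, the choice $\mW=\mI$ gives the error over the whole graph, and $\mW=\bu_i^H$ gives the error at node $i$, whether or not it is sampled.

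If all noise variances equal $\sigma^2$, then $\mS=\mu\sigma^2\mI/2$. In this case \eqref{sandwich} determines the $L^q$ norm of each of these errors within the factor $(1-\beta)^{-1/2}$, however small $\nu$ is. For arbitrary variances, Markov's inequality and $\E\|\bg\|^q\leq(|\F|+q)^{q/2}$ give the tail bound
\begin{equation}\label{tail}
\limsup_{n\to\infty}\ \Prob\left\{\|\widehat{\bx}[n]-\bx^o\|^2>\frac{e^2\mu\sigma^2(|\F|+q)}{2(1-\beta)}\right\}\leq e^{-q}.
\end{equation}

The rate bound also has the right order. In the cluster problem $\nu=\lambda$ and $\alpha_q\geq\Prob\{B=0\}$, so $1-\alpha_q\leq\min\{q\mu\nu,\nu/\ell,1\}$. This is at most $3/(1-\beta)$ times the gap guaranteed by \eqref{rate}.

\subsection{Sampling Strategies with Tail Guarantees}

The matrices $\mH$ and $\mG$ are linear in $\bp=(p_1,\ldots,p_N)^T$. Therefore \eqref{simple} adds only one linear matrix inequality to the convex sampling design of \cite{source}. Fix $\mu$, $q$, and targets $\bar\nu>0$, $\bar\gamma>0$, $\bar\beta\in(0,1)$. Let $\ell$ and $\sigma^2$ be valid bounds for all nodes with $p_i^{\max}>0$, and consider the semidefinite program
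\[
\min_{\bp,\,t}\ \mathbf{1}^T\bp\quad\text{s.t.}\quad
t\mI\preceq\mH\preceq\Big(\frac{2\bar\beta}{\mu}-(q-1)\ell\Big)\mI,\quad t\geq\bar\nu,\quad
\mu\Tr\mG\leq2\bar\gamma t,\quad\mathbf{0}\leq\bp\leq\bp^{\max}.
\]
With $\lambda=\lambda_{\max}(\mH)$, every feasible $\bp$ has $\beta\leq\bar\beta$, $\nu\geq\bar\nu$, and $\Tr\mS\leq\bar\gamma$. It thus satisfies \eqref{rate} and \eqref{msd} and, for Gaussian noise, the tail bound \eqref{tail}.

\section{Optimal Stability Limits}

We now ask how far any guarantee based on $\lambda$ and $\ell$ can go.

\subsection{Largest Step-Size}

The right side of \eqref{cluster} is strictly convex in $\mu$, equals one at $\mu=0$, and initially decreases. Let $\bar\mu_q$ be the unique positive solution of $\E|1-\mu B|^q=1$. The cluster problem is $q$-stable exactly for $\mu<\bar\mu_q$, so no guarantee for the class \eqref{class} can go beyond $\bar\mu_q$.

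\begin{theorem}\label{th:step}
Let $m\geq1$ and $q\geq2$ be integers, $\ell=1/m$, and $0<\lambda<1$.

(a) For all values of the parameters, $\mu_q\leq\bar\mu_q\leq65\mu_q$.

(b) For fixed $q$ and $\lambda$, as $\ell\to0$,
\[
2/\bar\mu_q=\lambda+(q-1)(1-\lambda)\ell+o(\ell).
\]

(c) Suppose that $p_i=\lambda\leq1/2$ for all $i$, and that $q\leq\lambda/\ell$ is even. Then Algorithm 1 is $q$-stable for all $0<\mu<\bar\mu_q$, for every graph and frequency set with leverages at most $\ell$. Moreover, parts (a) and (c) of Theorem~\ref{th:main} hold with $\bar\mu_q$ in place of $\mu_q$.
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

Since $\lambda$ can be arbitrarily small, part (b) shows that the coefficient $q-1$ in \eqref{simple} cannot be lowered. Part (c) gives the exact worst-case limit. The constant $65$ has not been optimized.

\subsection{Largest Moment Order}

Next we fix the step-size and ask how many moments are stable. All of them are if $\mu<2$. None of order $q\geq2$ is stable in the cluster problem if $\mu\lambda\geq2$, by Jensen's inequality. For $2<\mu<2/\lambda$, define
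\begin{equation}\label{Q}
Q=\frac1\ell\,\min_{2/\mu<t\leq1}\frac{J(t)}{\log(\mu t-1)},\qquad
J(t)=t\log\frac t\lambda+(1-t)\log\frac{1-t}{1-\lambda}.
\end{equation}

\begin{theorem}\label{th:order}
For every $\eta\in(0,1)$ there are constants $C,\delta>0$, depending only on $\eta$, with the following property. Suppose that $\mu\geq2+\eta$, $\mu\lambda\leq2-\eta$, and $\mu\ell\leq\delta$. Then, for every graph, frequency set, and sampling probabilities satisfying \eqref{class}, Algorithm 1 is $q$-stable for all real $q$ such that
\[
2\leq q\leq(1-C\mu\ell)\,Q .
\]
If $1/\ell$ is an integer, the cluster problem is not $q$-stable for any
\[
q\geq\Big(1+C\mu\ell\log\frac1{\mu\ell}\Big)Q .
\]
\end{theorem}

\begin{proof}
See Appendix D.
\end{proof}

For instance, if all leverages equal $|\F|/N$ and $\mu,\lambda$ are fixed, the number of guaranteed moments grows linearly in $N/|\F|$. The best possible slope is the minimum in \eqref{Q}.

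\section{Numerical Results}

We evaluate the limits for $\lambda=0.05$ and $\ell=1/200$. The entries below come from the formulas above, not from simulation.
\begin{center}
\begin{tabular}{c|ccc}
$q$ & $2/(\lambda+(q-1)\ell)$ & $\mu_q$ & $\bar\mu_q$\\ \hline
2 & 36.4 & 36.4 & 36.5\\
4 & 30.8 & 31.6 & 32.4\\
6 & 26.7 & 28.4 & 29.5
\end{tabular}
\end{center}
In this example $\mu_q$ is within $4\%$ of the best possible guarantee, and it is valid for every $\nu>0$. For comparison, when $\nu=10^{-3}$ the mean-square range $\mu<2\nu/\lambda^2$ ends at $0.8$.

\section{Conclusions}

We have bounded the stability range, the convergence rate, and the steady-state error of LMS on graphs in every moment, without a small step-size assumption. In the worst case, stability is governed by the largest eigenvalue of the expected sampling operator and by the largest leverage. The smallest eigenvalue affects the speed of convergence, but not the guaranteed range of step-sizes.

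Our optimality statements concern the worst case over the class \eqref{class}, and a particular graph may tolerate larger step-sizes. We have not determined whether $\bar\mu_q$ is the exact worst-case limit outside the range of Theorem~\ref{th:step}(c).

\appendices

\section{Comparison Inequalities for the Sampling Operator}

Let $S,T$ range over the subsets of $\{i:p_i>0\}$. Consider block matrices $\cK$ with blocks $\cK(S,T)$ of size $|\F|\times|\F|$. We call $\cK$ \emph{admissible} if $\cK(S,T)=\cK(T,S)\succeq\mathbf{0}$ for all $S,T$. For a scalar function $V\geq0$, define the matrix
\[
\cK V(S)=\sum_T\cK(S,T)V(T).
\]
Let $V_0$ equal one at $S=\emptyset$ and zero elsewhere. The first lemma is a multi-step version of the Schur test.

\begin{lemma}\label{lem:schur}
Let $k$ be even, and let $\cK_1,\ldots,\cK_k$ be admissible, with $\cK_j=\cK_{k+1-j}$. Suppose that $V_1,\ldots,V_{k-1}\geq0$ satisfy $\cK_jV_{j-1}(S)\preceq V_j(S)\mI$ for all $S$ and $1\leq j<k$. Then
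\[
(\cK_k\cdots\cK_1)(\emptyset,\emptyset)\preceq\cK_kV_{k-1}(\emptyset).
\]
\end{lemma}

\begin{proof}
Fix $\bw$, and set $\bpsi_0(S)=V_0(S)\bw$ and $\bpsi_j=\cK_j\bpsi_{j-1}$. Terms with a zero denominator are omitted from the sums below. If $\bpsi_{j-1}$ vanishes wherever $V_{j-1}$ does, the Cauchy--Schwarz inequality gives, for every unit vector $\bz$,
\[
|\bz^H\bpsi_j(S)|^2\leq\big(\bz^H\cK_jV_{j-1}(S)\bz\big)\sum_T\frac{\bpsi_{j-1}(T)^H\cK_j(S,T)\bpsi_{j-1}(T)}{V_{j-1}(T)} .
\]
The first factor is at most $V_j(S)$. By induction, $\bpsi_j$ vanishes wherever $V_j$ does, and for $1\leq j\leq k/2$,
\[
E_j:=\sum_S\frac{V_{k-j}(S)}{V_j(S)}\|\bpsi_j(S)\|^2\leq\sum_T\frac{\bpsi_{j-1}(T)^H\,\cK_jV_{k-j}(T)\,\bpsi_{j-1}(T)}{V_{j-1}(T)} .
\]
For $j=1$, the right side is $\bw^H\cK_kV_{k-1}(\emptyset)\bw$. For $j\geq2$ it is at most $E_{j-1}$, because $\cK_j=\cK_{k-j+1}$. Finally,
$E_{k/2}=\sum_S\|\bpsi_{k/2}(S)\|^2=\bw^H(\cK_k\cdots\cK_1)(\emptyset,\emptyset)\bw$.
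\end{proof}

To apply the lemma, put $b_i=\sqrt{p_i(1-p_i)}$. Take one copy of $\mathbb{C}^2$ for each sampled node, and index the standard basis of their tensor product by the sets $S$. Let $\mathbf{P}_i$ act on the $i$-th factor as
\[
\begin{pmatrix}p_i&b_i\\ b_i&1-p_i\end{pmatrix},
\]
where the first coordinate corresponds to $i\notin S$. The $\mathbf{P}_i$ are commuting orthogonal projectors with nonnegative entries. Their joint spectral measure at the basis vector $\emptyset$ is the law of $(d_i)_i$. Hence $\cA=\sum_i\mathbf{P}_i\otimes\bu_i\bu_i^H$ is admissible, and for every function $f$,
\begin{equation}\label{repr}
\E f(\mA)=f(\cA)(\emptyset,\emptyset).
\end{equation}
Write $b_S=\prod_{i\in S}b_i$. For a function of the form $V(S)=b_S\phi(S)$, the definition of $\cA$ gives
\begin{align}
\cA V(S)={}&b_S\sum_{i\notin S}p_i\big[\phi(S)+(1-p_i)\phi(S\cup\{i\})\big]\bu_i\bu_i^H\nonumber\\
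&+b_S\sum_{i\in S}\big[(1-p_i)\phi(S)+\phi(S\setminus\{i\})\big]\bu_i\bu_i^H .\label{action}
\end{align}

\begin{lemma}\label{lem:comp}
Let $K(\theta)=\ell^{-1}\log(1-\lambda+\lambda e^{\theta\ell})$. For every even $k\geq2$ and all $\theta,\tau>0$,
\begin{align}
\E\mA^k&\preceq\ell^{k-1}\,\E(1+Y)^{k-1}\,\mH,\label{poisson}\\
\E\big[\mA^2e^{\theta\mA}\big]&\preceq\tau^{-1}e^{(\theta+2\tau)\ell+K(\theta+\tau)}\,\mH .\label{binomial}
\end{align}
\end{lemma}

Both bounds are multiples of $\mH$ rather than of $\mI$. This is what removes $\nu$ from the step-size limit.

\begin{proof}
\emph{Powers.} Let $\Delta f(t)=f(t+1)-f(t)$ and $f_j(t)=t^j$. Define $v_j(n)=\ell^j\,\E(\Delta^nf_j)(Y)\geq0$ for $n\geq0$, and $v_j(-1)=0$. The Leibniz rule for differences reads
\[
\Delta^nf_{j+1}(t)=(t+n)\Delta^nf_j(t)+n\Delta^{n-1}f_j(t).
\]
Together with the Poisson identity $\E[Yf(Y)]=(\lambda/\ell)\E f(Y+1)$, it gives
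\[
v_{j+1}(n)=\lambda\big[v_j(n)+v_j(n+1)\big]+n\ell\big[v_j(n)+v_j(n-1)\big].
\]
Set $V_j(S)=b_Sv_j(|S|)$, which agrees with $V_0$ for $j=0$. In \eqref{action}, use $1-p_i\leq1$, $\mH\preceq\lambda\mI$, and $\bu_i\bu_i^H\preceq\ell\mI$. This yields $\cA V_j(S)\preceq V_{j+1}(S)\mI$. At the empty set, \eqref{action} also yields
\[
\cA V_{k-1}(\emptyset)\preceq\big[v_{k-1}(0)+v_{k-1}(1)\big]\mH=\ell^{k-1}\E(1+Y)^{k-1}\mH .
\]
Now \eqref{poisson} follows from Lemma~\ref{lem:schur} and \eqref{repr}.

\emph{Exponentials.} For $t>0$, define
\[
\pi_t(p)=\frac{pe^{t\ell}}{1-p+pe^{t\ell}},\qquad
r_i(t)=\frac{e^{t\ell}-1}{1-p_i+p_ie^{t\ell}},\qquad
\Phi_t(S)=b_S\,e^{K(t)}\prod_{i\in S}r_i(t).
\]
Direct computation shows that
\[
p_i\big[1+(1-p_i)r_i\big]=\pi_t(p_i),\qquad
1-p_i+\frac1{r_i}=\frac{e^{t\ell}}{e^{t\ell}-1}=\pi_t(p_i)+\frac{r_i'}{\ell r_i},
\]
and in particular $r_i'\geq0$. The function $\pi_t$ is increasing and concave on $[0,1]$. Bounding it by its tangent at $\lambda$ and using \eqref{parseval}, we get $\sum_i\pi_t(p_i)\bu_i\bu_i^H\preceq\pi_t(\lambda)\mI=K'(t)\mI$. Therefore \eqref{action} gives
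\[
\cA\Phi_t(S)=\Phi_t(S)\Big[\sum_i\pi_t(p_i)\bu_i\bu_i^H+\sum_{i\in S}\frac{r_i'}{\ell r_i}\bu_i\bu_i^H\Big]\preceq\partial_t\Phi_t(S)\,\mI .
\]
Since $\pi_t(p)\leq pe^{t\ell}$, we also have $\cA\Phi_t(\emptyset)\preceq e^{t\ell+K(t)}\mH$.

Let $n$ be even and $h=\theta/n$. Each $\Phi_t(S)$ is either identically zero, or smooth and positive in $t$. So there is a constant $C_0$, independent of $n$, such that
\[
(\mI+h\cA)\Phi_t(S)\preceq(1+C_0h^2)\Phi_{t+h}(S)\mI,\qquad \tau\leq t\leq\tau+\theta .
\]
Furthermore, $\cA V_0(S)\preceq\tau^{-1}e^{\tau\ell}\Phi_\tau(S)\mI$. Indeed, the left side equals $\mH$ at $S=\emptyset$, equals $b_i\bu_i\bu_i^H$ at $S=\{i\}$, and vanishes otherwise, while $e^{K(\tau)}\geq K(\tau)\geq\tau\lambda$ and $e^{\tau\ell}r_i(\tau)\geq\tau\ell$.

Apply Lemma~\ref{lem:schur} to the product $\cA(\mI+h\cA)^n\cA$, with $V_{j+1}=\tau^{-1}e^{\tau\ell}(1+C_0h^2)^j\Phi_{\tau+jh}$ for $0\leq j\leq n$. Letting $n\to\infty$ proves \eqref{binomial}.
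\end{proof}

\section{Proof of Theorem 1}

\subsection{Stability and Convergence Rate}

Put $s=\lambda/\ell$. The moment $P_k(s)=\E Y^k$ is a polynomial of degree $k$ with nonnegative coefficients, and $P_{k+1}=s(P_k+P_k')\leq(s+k)P_k$. Hence
\[
\E(1+Y)^r=\frac{P_{r+1}(s)}{s}\leq\prod_{k=1}^r(s+k)\leq\Big(s+\frac{r+1}2\Big)^r .
\]
The choice $r=2q-3$ proves \eqref{simple}.

Next, we claim that for all $y\geq0$,
\begin{equation}\label{majorant}
|1-y|^q\leq1-\frac{q}{2q-3}\,y\Big[1-\Big(\frac y2\Big)^{2q-3}\Big].
\end{equation}
Let $F(y)$ be the right side minus the left side. Then $F(0)=F(2)=F'(2)=0$, and
\[
F''(y)=q(q-1)\big[(y^2/4)^{q-2}-|1-y|^{q-2}\big].
\]
Let $y_0=2\sqrt2-2$. The function $F$ is convex on $[y_0,\infty)$, and hence nonnegative there. On $[0,y_0]$ it is concave and nonnegative at both ends. This proves \eqref{majorant}.

By \eqref{parseval} we have $\mathbf{0}\preceq\mA\preceq\mI$, so $\E\mA^{2q-2}\preceq\mH$. Combined with \eqref{poisson}, this gives $\E\mA^{2q-2}\preceq\Lambda_q^{2q-3}\mH$. Applying \eqref{majorant} to $\mu_q\mA$ and taking expectations, we obtain
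\begin{equation}\label{key}
\E|\mI-\mu_q\mA|^q\preceq\mI .
\end{equation}
The proofs of (a) and (c) use no property of $\mu_q$ other than \eqref{simple} and \eqref{key}.

To prove (a), start from the identity
\[
(1-y)^2=\beta^2\Big(1-\frac y\beta\Big)^2+(1-\beta^2)\Big(1-\frac{2y}{1+\beta}\Big).
\]
The map $t\mapsto t_+^{q/2}$ is convex, and $(1-2t)_+^{q/2}\leq(1+qt)^{-1}$ for $t\geq0$. With $\theta=q\mu/(1+\beta)$, it follows from \eqref{key} that
\begin{equation}\label{split}
\E|\mI-\mu\mA|^q\preceq\beta^2\mI+(1-\beta^2)\,\E(\mI+\theta\mA)^{-1}.
\end{equation}
Completing the square shows that, for all vectors $\bw$ and $\bz$,
\[
\bw^H\mA(\mI+\theta\mA)^{-1}\bw\geq2\,\mathrm{Re}(\bz^H\mA\bw)-\bz^H(\mA+\theta\mA^2)\bz .
\]
Also, $\E\mA^2=\mH^2+\sum_ip_i(1-p_i)\|\bu_i\|^2\bu_i\bu_i^H\preceq\mH^2+\ell\mH$. Taking expectations with $\bz=((1+\theta\ell)\mI+\theta\mH)^{-1}\bw$ gives
\[
\mI-\E(\mI+\theta\mA)^{-1}\succeq\theta\mH\big((1+\theta\ell)\mI+\theta\mH\big)^{-1}\succeq\frac{\theta\nu}{1+\theta(\ell+\nu)}\,\mI .
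\]
Since $(1-\beta^2)\theta=(1-\beta)q\mu$ and $\theta\leq q\mu$, the upper bound in \eqref{rate} follows from \eqref{alpha} and \eqref{split}. The lower bound follows from Jensen's inequality, because $\E[\mM_{n-1}\cdots\mM_0]=(\mI-\mu\mH)^n$.

\subsection{Steady-State Second Moment}

By part (a), we may assume $\widetilde{\bs}[0]=\mathbf{0}$. Given the sampling variables, $\widetilde{\bs}[n]$ has mean zero and covariance
\[
\mC_n=\mu^2\sum_{t<n}\mM_{n-1}\cdots\mM_{t+1}\mG_t\mM_{t+1}\cdots\mM_{n-1},\qquad
\mG_t=\sum_id_i[t]\sigma_i^2\bu_i\bu_i^H .
\]
Fix $\bw_0$ and set $\bw_{t+1}=\mM_t\bw_t$. Reversing the order of the first $n$ sampling vectors shows that $\bw_0^H\mC_n\bw_0$ has the same law as
\[
Z_n=\mu^2\sum_{t<n}\bw_t^H\mG_t\bw_t ,
\]
which is nondecreasing in $n$. Put $c=\mu\sigma^2/2$. Since $\mG\preceq\sigma^2\mH$, \eqref{Sigma} gives $\mathbf{0}\preceq\mS\preceq c\mI$.

For $\varepsilon\geq0$, consider the energy
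\[
T_n=Z_n+\bw_n^H(\mS+\varepsilon\mI)\bw_n .
\]
In the one-step estimates below, we condition on the sampling before time $n$ and abbreviate
\[
\bw=\bw_n,\quad T=T_n,\quad a_i=\bu_i^H\bw,\quad h=\bw^H\mH\bw=\sum_ip_i|a_i|^2 .
\]
We may assume $\bw\neq\mathbf{0}$, since otherwise all increments vanish. Expanding,
\begin{equation}\label{increment}
T_{n+1}-T=\sum_id_i\xi_i-2\varepsilon\mu\,\bw^H\mA\bw+\mu^2\bw^H\mA(\mS+\varepsilon\mI)\mA\bw ,
\end{equation}
where
\[
\xi_i=\mu^2\sigma_i^2|a_i|^2-2\mu\,\mathrm{Re}\big(\overline{a_i}\,\bu_i^H\mS\bw\big).
\]
The Lyapunov equation in \eqref{Sigma} gives $\sum_ip_i\xi_i=0$.

For $\varepsilon=0$, the mean of \eqref{increment} is nonnegative. Since $\E\|\bw_n\|^2\to0$, it follows that
\begin{equation}\label{Zlower}
\lim_n\E Z_n\geq\bw_0^H\mS\bw_0 .
\end{equation}
Now take $\varepsilon=c\mu\Lambda_2/(2-\mu\Lambda_2)$, which is positive because $\mu<\mu_q\leq\mu_2$. As $\E\mA^2\preceq\Lambda_2\mH$, the mean of \eqref{increment} is at most $\mu h[-2\varepsilon+\mu\Lambda_2(c+\varepsilon)]=0$. Hence $\E Z_n\leq\bw_0^H(\mS+\varepsilon\mI)\bw_0$. Summing the two bounds over an orthonormal basis proves (b).

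\subsection{Steady-State Higher Moments}

We show that, for both matrices in \eqref{Splus} and all $n$,
\begin{equation}\label{Zupper}
\|Z_n\|_{q/2}\leq\bw_0^H\mS_+\bw_0 .
\end{equation}
Define
\[
X=\|(\mI-\mu_q\mA)\bw\|^2-\|\bw\|^2=-2\mu_q\bw^H\mA\bw+\mu_q^2\|\mA\bw\|^2 .
\]
By \eqref{key}, $\E(1+X/\|\bw\|^2)^{q/2}\leq1$. Convexity then gives
\begin{equation}\label{kappa}
\E(1+\kappa X)^{q/2}\leq1\qquad\text{for }0\leq\kappa\leq\|\bw\|^{-2}.
\end{equation}

\emph{The second matrix.} Let $c'=c/(1-\beta)$ and $T_n'=Z_n+c'\|\bw_n\|^2$. Since $\mu^2\mG_n\preceq2c\mu\mA_n$,
\[
T'_{n+1}-T'_n\leq c'\big(-2\beta\mu\,\bw^H\mA\bw+\mu^2\|\mA\bw\|^2\big)=c'\beta^2X .
\]
By \eqref{kappa} with $\kappa=c'\beta^2/T_n'$, the sequence $(T_n')^{q/2}$ is a supermartingale. Therefore $\|Z_n\|_{q/2}\leq c'\|\bw_0\|^2$.

\emph{The first matrix.} Take $\varepsilon=\mu^2\sigma^2(\lambda+21q\ell)$. If $\varepsilon>c$, the first matrix in \eqref{Splus} dominates the second, and we are done. Otherwise, using \eqref{simple}, we have
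\begin{equation}\label{eps}
\max\{4\beta c,\ 42q\mu\ell c\}\leq\varepsilon\leq c .
\end{equation}
It suffices to show that $T_n^{q/2}$ is a supermartingale. By \eqref{increment}, $T_{n+1}-T\leq\Delta_1+\Delta_2$, where
\[
\Delta_1=\sum_id_i\big(\xi_i-\varepsilon\mu|a_i|^2\big),\qquad
\Delta_2=-\varepsilon\mu\,\bw^H\mA\bw+2c\mu^2\|\mA\bw\|^2 .
\]
By convexity,
\begin{equation}\label{halves}
(T_{n+1}/T)^{q/2}\leq\tfrac12e^{q\Delta_1/T}+\tfrac12(1+2\Delta_2/T)_+^{q/2}.
\end{equation}
From $\varepsilon\geq4\beta c$ we get $2\Delta_2\leq\varepsilon\beta X$. Since $T\geq\varepsilon\|\bw\|^2$, \eqref{kappa} gives $\E(1+2\Delta_2/T)_+^{q/2}\leq1$.

To handle $\Delta_1$, we need a bound on fourth powers. Because $(1-e^{-x})^2\leq x$ for $x\geq0$, we have $\|\bw-e^{-t\mH}\bw\|^2\leq th$. Hence $|\bu_i^He^{-t\mH}\bw|\geq(|a_i|-\sqrt{\ell th})_+$ for every sampled node. The integral in \eqref{Sigma} then gives
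\begin{equation}\label{fourth}
T\geq\bw^H\mS\bw\geq\mu\sum_ip_i\sigma_i^2\int_0^\infty\big(|a_i|-\sqrt{\ell th}\big)_+^2\,dt=\frac{\mu}{6\ell h}\sum_ip_i\sigma_i^2|a_i|^4 .
\end{equation}
For sampled nodes we also have $|a_i|^2\leq\ell T/\varepsilon$ and $|\bu_i^H\mS\bw|^2\leq c\ell T$. With $\Gamma=\mu^2c\ell Th$, these estimates and \eqref{fourth} yield
\[
\sum_ip_i\big(\mu^2\sigma_i^2|a_i|^2\big)^2\leq12\Gamma,\qquad
\sum_ip_i\big(2\mu|a_i||\bu_i^H\mS\bw|\big)^2\leq4\Gamma,\qquad
\sum_ip_i\big(\varepsilon\mu|a_i|^2\big)^2\leq\Gamma .
\]
Set $y_i=q(\xi_i-\varepsilon\mu|a_i|^2)/T$. By the triangle inequality, $(\sqrt{12}+2+1)^2<42$, and \eqref{eps},
\[
\sum_ip_i(y_i+y_i^2)\leq\frac{q\mu h}{T}\,(-\varepsilon+42q\mu\ell c)\leq0 .
\]
Moreover, $y_i\leq2q\mu\ell\big(c/\varepsilon+\sqrt{c/\varepsilon}\big)\leq4q\mu\ell c/\varepsilon\leq1$. Since $e^y-1\leq y+y^2$ for $y\leq1$, independence gives
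\[
\E e^{q\Delta_1/T}=\prod_i\big(1+p_i(e^{y_i}-1)\big)\leq\exp\Big(\sum_ip_i(y_i+y_i^2)\Big)\leq1 .
\]
Thus \eqref{halves} has mean at most one, which proves \eqref{Zupper}.

Finally, let the noise be Gaussian. Given the sampling variables, $\mW\widetilde{\bs}[n]$ is Gaussian with covariance $\mW\mC_n\mW^H$. Its squared norm therefore has the law of $\bw_0^H\mC_n\bw_0$ with $\bw_0=\mW^H\bg'$, where $\bg'$ is an independent standard Gaussian vector. So $\E\|\mW\widetilde{\bs}[n]\|^q=\E Z_n^{q/2}$, which is nondecreasing in $n$.

Condition on $\bg'$, and apply \eqref{Zupper} from above and \eqref{Zlower} with Jensen's inequality from below. By monotone convergence, the limit lies between $\E(\bw_0^H\mS\bw_0)^{q/2}$ and $\E(\bw_0^H\mS_+\bw_0)^{q/2}$. These are the two sides of \eqref{sandwich}.

\section{Proof of Theorem 2}

\emph{Part (a).} Theorem~\ref{th:main} gives $\mu_q\leq\bar\mu_q$. For the other bound, note that for $y\geq0$,
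\[
|1-y|^q\geq1-qy+(y-1)_+^q\geq1-(q+\tfrac12)y+(y/2)^q .
\]
Put $r=q-1$. We have $\E B^q=\lambda\,\E B_*^r$, where $mB_*-1\sim\mathrm{Binomial}(m-1,\lambda)$. Thus
\[
\E|1-\mu B|^q\geq1+\frac{\mu\lambda}2\Big[\big(\mu\|B_*\|_r/2\big)^r-(2q+1)\Big].
\]
Since $(2q+1)^{1/r}\leq5$, it follows that $\bar\mu_q\leq10/\|B_*\|_r$. It remains to prove $\|B_*\|_r\geq\Lambda_q/13$.

Throw $Z=1+Y$ balls independently and uniformly into $m$ cells. Apart from the cell of the first ball, the cells are occupied independently, each with probability $1-e^{-\lambda}\leq\lambda$. So the occupied fraction is stochastically dominated by $B_*$. Its conditional mean given $Z$ is $1-(1-\ell)^Z\geq(1-e^{-1})\min\{1,\ell Z\}$. By Jensen's inequality,
\[
\|B_*\|_r\geq(1-e^{-1})\,\|\min\{1,\ell Z\}\|_r .
\]
Let $j\geq1$ be the smallest integer with $\Prob\{Z>j\}\leq e^{-r}$. Then $\Prob\{Z\geq j\}>e^{-r}$, so $\|\min\{1,\ell Z\}\|_r\geq e^{-1}\min\{1,\ell j\}$.

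The Poisson tail $k\mapsto\Prob\{Z>k\}=\Prob\{Y\geq k\}$ is log-concave and equals one at $k=0$. Hence $\Prob\{Z>nj\}\leq e^{-nr}$, and
\[
\E(Z/j)^{2r}\leq\sum_{n\geq0}(n+1)^{2r}e^{-nr}\leq\Big(\sum_{n\geq0}(n+1)^2e^{-n}\Big)^r\leq9^r .
\]
Therefore $\|Z\|_{2q-3}\leq\|Z\|_{2r}\leq3j$. Altogether, $\|B_*\|_r\geq(1-e^{-1})\Lambda_q/(3e)\geq\Lambda_q/13$.

\emph{Part (b).} Fix a real number $a$, and let $\mu=2/(\lambda+a\ell)$ and $X=\mu B-2$. As $\ell\to0$, the variable $X$ stays bounded, and
\[
\E X=-\frac{2a\ell}\lambda+O(\ell^2),\qquad \E X^2=\frac{4(1-\lambda)\ell}\lambda+O(\ell^2),\qquad\E|X|^3=O(\ell^{3/2}).
\]
Taylor's formula gives
\[
\E|1-\mu B|^q=\E|1+X|^q=1+\frac{2q\ell}\lambda\big[(q-1)(1-\lambda)-a\big]+O(\ell^{3/2}).
\]
For small $\ell$, we thus have $\mu<\bar\mu_q$ if $a>(q-1)(1-\lambda)$, and $\mu>\bar\mu_q$ if $a<(q-1)(1-\lambda)$.

\emph{Part (c).} We first check that $\bar\mu_q\lambda\geq1$, that is, $\E(B/\lambda-1)^q\leq1$. For $q=2$, this expectation is $(1-\lambda)/(m\lambda)\leq1$. For $q\geq4$, put $t=q/(m\lambda)\leq1$. Then
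\[
\E e^{\pm q(B/\lambda-1)}\leq\exp\big(m\lambda(e^{\pm t}-1\mp t)\big)\leq e^{(e-2)q}.
\]
Since $|x|^q\leq e^{q(|x|-1)}$, we get $\E(B/\lambda-1)^q\leq2e^{-(3-e)q}\leq1$.

Now take $\mu=\bar\mu_q$, and write $b^2=\lambda(1-\lambda)$ and $\kappa_n=\min\{1,n\ell\}$. By \eqref{parseval} and \eqref{class}, the matrix $\mA_S=\sum_{i\in S}\bu_i\bu_i^H$ satisfies $\mA_S\preceq\kappa_{|S|}\mI$. The block matrix $\cK=\mu\cA-\mI$ has diagonal blocks $(\mu\lambda-1)\mI+\mu(1-2\lambda)\mA_S\succeq\mathbf{0}$, so it is admissible.

For $V_j(S)=b^nv_j(n)$ with $n=|S|$, formula \eqref{action} becomes
\begin{equation}\label{uniform}
\cK V_j(S)=b^n\Big\{\big[(\mu\lambda-1)v_j(n)+\mu b^2v_j(n+1)\big]\mI+\mu D_j(n)\mA_S\Big\},
\end{equation}
where $D_j(0)=0$ and, for $n\geq1$,
\[
D_j(n)=v_j(n-1)+(1-2\lambda)v_j(n)-b^2v_j(n+1).
\]
Let $v_0$ be the indicator of $n=0$, and define for all $n\geq0$
\[
v_{j+1}(n)=(\mu\lambda-1)v_j(n)+\mu b^2v_j(n+1)+\mu\kappa_nD_j(n).
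\]
Substitution shows that, for $n\geq1$,
\begin{align*}
D_{j+1}(n)={}&\big[\mu\lambda-1+\mu(1-2\lambda)\kappa_n\big]D_j(n)+\mu\kappa_{n-1}D_j(n-1)\\
&+\mu b^2(1-\kappa_{n+1})D_j(n+1).
\end{align*}
All the coefficients are nonnegative, and $D_0$ is the indicator of $n=1$. By induction, $D_j\geq0$ and $v_j\geq0$. Hence \eqref{uniform} gives $\cK V_j(S)\preceq V_{j+1}(S)\mI$. As $q$ is even, Lemma~\ref{lem:schur} and \eqref{repr} yield $\E(\mu\mA-\mI)^q\preceq v_q(0)\mI$.

The numbers $v_j(n)$ do not depend on the graph. For a single cluster with $m$ nodes, $\mA_S=\kappa_{|S|}$, so \eqref{uniform} gives $\cK V_j=V_{j+1}$ exactly. Therefore $v_q(0)=\E(\mu B-1)^q=1$.

We have shown that \eqref{key} holds with $\bar\mu_q$ in place of $\mu_q$. So does \eqref{simple}, by part (a). The proofs of Theorem~\ref{th:main}(a) and (c) now apply unchanged.

\section{Proof of Theorem 3}

Throughout, $\mu\ell$ is taken sufficiently small in terms of $\eta$.

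\emph{The minimizer.} The ratio in \eqref{Q} diverges as $t\downarrow2/\mu$. It increases near $t=1$, where $J'\to\infty$. So it has an interior minimizer $t_0$. Set $\omega=\mu t_0-1>1$ and $R=Q/\omega$. The first-order condition gives
\begin{equation}\label{foc}
J(t_0)=\ell Q\log\omega,\qquad J'(t_0)=\mu\ell R .
\end{equation}
Since $J'(t)\geq\log(t/\lambda)$ for $t\geq\lambda$, and $t_0/\lambda\geq2/(2-\eta)$, we obtain
\begin{equation}\label{Rlarge}
R\geq\frac{\eta}{2\mu\ell}.
\end{equation}
The function $K$ of Lemma~\ref{lem:comp} is the Legendre transform of $J/\ell$. Hence
\begin{equation}\label{legendre}
K(\mu R)=\mu Rt_0-J(t_0)/\ell=Q+R-Q\log\omega .
\end{equation}

We also need $\log\omega\geq c_\eta$ for some $c_\eta>0$ depending only on $\eta$. If $t_0\geq1/2+1/\mu$, then $\omega\geq1+\eta/2$. Otherwise $1-t_0\geq\eta/6$, and $J''(t)=1/(t(1-t))$ gives
\[
J'(t_0)\leq\frac6\eta\log\frac{t_0}\lambda,\qquad
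J(t_0)\geq\int_\lambda^{t_0}\log\frac t\lambda\,dt\geq\frac{t_0-\lambda}2\log\frac{t_0}\lambda .
\]
Then \eqref{foc} and $\mu(t_0-\lambda)\geq\eta$ imply $\omega\log\omega=\mu J(t_0)/J'(t_0)\geq\eta^2/12$. The claim follows in both cases.

\emph{Stability.} Let $\gamma=C\mu\ell$ and $q=(1-\gamma)Q$, with $C$ chosen below. It is enough to treat this value of $q$. For small $\mu\ell$ we have $R\geq2$, $q\geq2$, and $\gamma\leq c_\eta/2$.

Put $\theta=\mu(R-1)$. Maximizing $(y-1)^qe^{-(R-1)y}$ over $y\geq1$ shows that, for all $t\geq0$,
\[
(\mu t-1)_+^q\leq e^{-(R-1)}\Big(\frac q{e(R-1)}\Big)^q\,\mu^2t^2e^{\theta t}.
\]
Apply \eqref{binomial} with $\tau=\mu$, and use \eqref{legendre}. This gives $\E(\mu\mA-\mI)_+^q\preceq e^{\Xi}\mu\mH$, where
\begin{align*}
\Xi&=1+(R+1)\mu\ell+q\log(1-\gamma)+\gamma Q+q\log\frac R{R-1}-\gamma Q\log\omega\\
&\leq1+2R\mu\ell+2\omega-\gamma Q(\log\omega-\gamma).
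\end{align*}
Here we used $\log(1-\gamma)\leq-\gamma$ and $q\log(R/(R-1))\leq Q/(R-1)\leq2\omega$. By \eqref{Rlarge} and $Q=R\omega$,
\[
\frac{\Xi+\log3}Q\leq\frac5R+2\mu\ell-\frac{\gamma c_\eta}2\leq\Big(\frac{10}\eta+2-\frac{Cc_\eta}2\Big)\mu\ell .
\]
So $e^\Xi\leq1/3$ as soon as $C\geq(20/\eta+4)/c_\eta$.

For $y\geq0$ and $q\geq2$, we have
\[
|1-y|^q\leq1-\frac y2+\frac54(y-1)_+^q .
\]
This is immediate for $y\leq2$, and for $y\geq2$ it follows from $(y-1)^q\geq2(y-2)$. Consequently,
\[
\E|\mI-\mu\mA|^q\preceq\mI-\frac\mu2\mH+\frac{5\mu}{12}\mH=\mI-\frac\mu{12}\mH ,
\]
and \eqref{alpha} gives $\alpha_q\leq1-\mu\nu/12<1$.

\emph{Instability.} Let $m=1/\ell$ and $k=\lfloor mt_0\rfloor<m$. Then $\mu k/m-1\geq\omega-\mu\ell>1$. In particular $\lambda<k/m\leq t_0$, so $J(k/m)\leq J(t_0)$. The standard bound on binomial coefficients \cite[Lemma 17.5.1]{cover} gives $\Prob\{B=k/m\}\geq e^{-mJ(k/m)}/\sqrt{8k}$ for $0<k<m$. By \eqref{cluster} and \eqref{foc},
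\[
\log\alpha_q\geq q(\log\omega-\mu\ell)-Q\log\omega-\tfrac12\log(8k).
\]
We have $k\leq2\omega/(\mu\ell)$ and, by \eqref{Rlarge}, $Q\geq\eta\omega/(2\mu\ell)$. Hence $\log(8k)/Q\leq C'\mu\ell\log(1/(\mu\ell))$, where $C'$ depends only on $\eta$. Since $\log\omega\geq c_\eta$, the lower bound on $\log\alpha_q$ is positive for $q\geq(1+C\mu\ell\log(1/(\mu\ell)))Q$, provided $C$ is large enough in terms of $\eta$. This completes the proof.

\end{document}
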